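# Splitting the Noise Can Erase the Signal in Diffusive Statistical Component Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusive statistical component separation estimates the statistics of a noisy image by cutting the noise into $P$ small parts and removing them one after the other. We ask whether the noise can be cut too finely. For smooth statistics, the algorithm converges on large images to a flow of the kind used in diffusion models. The statistics used in practice contain a wavelet modulus, however, and this changes the answer. We prove that the algorithm, run with gradient descent on the mean modulus of a wavelet transform, erases that transform as $P\to\infty$. This happens for every signal and every positive noise level. We then treat wavelet phase harmonic statistics in an idealized orthonormal setting where each stage is solved exactly. There, the sign of one explicit number decides whether the iteration breaks down within a vanishing fraction of its stages. For every non-Gaussian scale mixture of Gaussians it does, after $(c+o(1))P^{3/4}$ stages, and we compute $c$. Until shortly before that stage the image hardly moves. Its energy then concentrates on a vanishing fraction of the coefficients.

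## 1 Introduction

We study what happens to a *statistical component separation method* when it removes the noise in many small portions. These methods look for an image which, once noise is added to it, has the same summary statistics as the observation. They are used in particular to clean maps of Galactic dust (Régaldo-Saint Blancard et al., 2021; Delouis et al., 2022; Tsouros et al., 2026). Régaldo-Saint Blancard & Eickenberg (2024), RE hereafter, introduced a *diffusive* version. They suggested that the whole approach can be understood as a chain of problems with very small noises.

**Problem.** An $N\times N$ periodic image $x_0$ is observed as $y=x_0+\sigma\xi$, where $\xi$ is a standard Gaussian white noise. The goal is to estimate a vector of statistics $\phi(x_0)$. The diffusive algorithm has $P$ stages, each in charge of a noise of amplitude $\eta=\sigma/\sqrt P$. Starting from $\hat x^{(0)}=y$, it obtains $\hat x^{(k+1)}$ by optimizing
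$$
\mathcal L_k(x)=\mathbb E\,\big|\phi(x+\eta\xi)-\phi(\hat x^{(k)})\big|^2 \tag{1}
$$
with $\hat x^{(k)}$ as the initial guess. We take for optimizer $T$ steps of gradient descent with step size $\gamma$, each using $Q$ fresh noise samples $\xi_{n,q}$. Thus $w_0=y$, $\hat x^{(k)}=w_{kT}$, and for $kT\le n<(k+1)T$,
$$
w_{n+1}=w_n-\frac\gamma Q\sum_{q=1}^Q J(w_n+\eta\xi_{n,q})^*\big[\phi(w_n+\eta\xi_{n,q})-\phi(w_{kT})\big], \tag{2}
$$
where $J$ is the Jacobian of $\phi$. This is Algorithm 2 of RE with that optimizer and with the equal amplitudes of their experiments.

The variances of the stages add up to $\sigma^2$ for every $P$. So $P$ looks like a discretization parameter, which one would increase as far as the budget allows. Our question is whether increasing it can do harm.

**Related work.** RE expand the loss of a single stage for twice differentiable $\phi$, and report small gains with at most 21 stages. We know of no analysis of the accumulated effect of the stages.

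The flow that we find in the smooth case combines known ingredients: the probability flow of Song et al. (2021) and score matching (Hyvärinen, 2005). A closely related drift appears in the moment guided diffusion of Lempereur et al. (2026). The closest negative result is due to Jiao et al. (2017), who show that iterated bootstrap bias correction diverges for an absolute value in a binomial model. Their iteration is linear and repeats a correction at a fixed noise level. Here the total noise is fixed, and the failure comes from a nonlinear feedback reminiscent of the blow-ups in Hambly et al. (2019). It starts from the known tendency of non-smooth penalties to produce exact zeros (Nikolova, 2000).

**Outline.** Sect. 2 identifies the limit $P\to\infty$ for smooth statistics and explains why the modulus differs. Sect. 3 shows that the iteration (2) erases the mean wavelet modulus of any signal. Sect. 4 gives a criterion for collapse, and its exact time, for wavelet phase harmonics in an orthonormal basis. Sect. 5 discusses what remains open. All proofs are in App. A.

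**Notations.** Images are $N$-periodic functions on $\mathbb Z^2$, with $M=N^2$ pixels. We write $\langle\cdot\rangle$ for the average over pixels and $\|x\|^2=\langle|x|^2\rangle$. Adjoints refer to this norm. We identify $\mathbb C$ with $\mathbb R^2$ and set $\operatorname{sg}z=z/|z|$. For a matrix, $|\cdot|$ is the operator norm. We put $\phi_\eta(x)=\mathbb E\,\phi(x+\eta\xi)$.

A bound $B>0$ is fixed throughout. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $N\to\infty$, uniformly over $\|x_0\|\le B$, with $P$ and all other parameters fixed.

## 2 Two Kinds of Representations

### 2.1 Smooth Representations lead to a probability flow

We begin with the case where $P$ does behave as a discretization parameter. Let $\Delta\phi$ be the Laplacian of $\phi$ with respect to the $M$ pixel values.

**Proposition 2.1.** *Let $\phi(x)=\langle f(\psi\star x)\rangle$, where $\psi:\mathbb Z^2\to\mathbb R^d$ is summable and $f:\mathbb R^d\to\mathbb R^K$ has bounded continuous derivatives of orders 1, 2 and 3. Let $x(s)$ solve*
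$$
\dot x=-\frac\gamma2\,J^*\sum_{t=0}^{T-1}(I-\gamma JJ^*)^t\,\Delta\phi,\qquad x(0)=y. \tag{3}
$$
*There is a constant $C$ such that, for every $P$, w.h.p.*
$$\max_{k\le P}\|\hat x^{(k)}-x(k\sigma^2/P)\|\le C/\sqrt P.$$

The proof is in App. A.2. If the eigenvalues of $\gamma JJ^*$ lie in $(0,2)$, the velocity tends to $-\frac12J^*\theta$ as $T\to\infty$, where $\theta=(JJ^*)^{-1}\Delta\phi$. This $\theta$ is the score matching estimate, computed on the current image, for the model $p_\theta\propto e^{-M\theta\cdot\phi}$. The velocity is then $\frac12\nabla\log p_\theta$, as in a deterministic diffusion sampler.

### 2.2 The Modulus leads to a feedback loop

The following heuristic is not used in the proofs. Take $\phi=\langle|z|\rangle$ for coefficients $z\in\mathbb R^d$ in an orthonormal basis, with $d=1$ or $2$. A stage attributes the gap $\phi_\eta-\phi$ to noise, and shrinks all coefficients by a comparable amount. After $k$ stages, they have been soft-thresholded at some level $\tau_k$.

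A coefficient far from zero contributes $O(\eta^2)$ to the gap, but a coefficient at zero contributes a multiple of $\eta$. A fraction of order $\tau_k^d$ of the coefficients has reached zero, so
$$
\tau_{k+1}-\tau_k\asymp\eta^2+\eta\,\tau_k^d. \tag{4}
$$
The first term alone would add up to $\sigma^2$. The second says that the zeros created by the algorithm make it remove more at the next stage. The threshold becomes of order one after about $\eta^{-1}\log(1/\eta)$ stages if $d=1$, and $\eta^{-3/2}$ stages if $d=2$. Both numbers are far below $P=\sigma^2\eta^{-2}$.

## 3 Erasure of the Mean Wavelet Modulus

**Definition.** We now work with a true convolution and consider
$$\phi(x)=\langle|\psi\star x|\rangle,$$
which is a first-order scattering coefficient (Bruna & Mallat, 2013). The filter $\psi:\mathbb Z^2\to\mathbb R^d$ is real ($d=1$) or complex ($d=2$), and is normalized by $\sum_j|\psi[j]|=1$. We call it *admissible* if the translates of its $d$ real components are linearly independent.

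Every real filter is admissible, because a nonzero trigonometric polynomial cannot vanish on an open set. A complex filter is admissible as soon as $\hat\psi(\omega)\ne0$ and $\hat\psi(-\omega)=0$ on some open set, which covers analytic wavelets. Indeed, a linear relation reads $\operatorname{Re}(c\star\psi)=0$ with $c$ finitely supported, and this forces $\hat c=0$ on that set.

**Theorem 3.1.** *Let $\psi$ be admissible, and fix $\sigma>0$, $Q,T\ge1$ and $\gamma\in(0,1)$. Put $\ell_P=\sqrt P\log P$ if $d=1$, and $\ell_P=P^{3/4}$ if $d=2$. For every $\varepsilon>0$ there is a constant $C$ such that, for every large enough $P$, the iteration (2) satisfies w.h.p.*
$$
\big\langle|\psi\star\hat x^{(k)}|\big\rangle\le\varepsilon\qquad\text{for all } C\ell_P\le k\le P.
$$
*In particular, as $N\to\infty$ and then $P\to\infty$, the estimate $\phi(\hat x^{(P)})$ tends to $0$ in probability, whatever the signal.*

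The proof is in App. A.3. Its first step also shows that $|\phi(\hat x^{(P)})-\phi(x_0)|\le(2+T2^T\sqrt P)\,\sigma$ w.h.p. So the method is accurate for fixed $P$ and small $\sigma$, yet it loses the whole statistic for fixed $\sigma$ and large $P$.

The theorem extends to a vector of such statistics when the symmetrized passbands of the filters are disjoint. The gradient of one statistic then leaves the other filtered images unchanged, so every band is erased.

The main obstacle in the proof is that neighbouring coefficients of a convolution push each other, so a coefficient that reaches zero need not stay there. We show that the observation noise creates a positive density of *traps*, which are sites where these pushes cancel. Trapped coefficients stay within $O(\eta)$ of zero despite the Monte Carlo noise, and there are enough of them to give the lower bound in (4).

## 4 Wavelet Phase Harmonics and a Sharp Collapse Time

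One may hope that solving each stage exactly, and constraining the power spectrum as well, prevents the failure. We test this in a model where exact asymptotics are available.

### 4.1 An Idealized Algorithm

**Model.** We take an orthonormal basis whose vectors are paired into complex wavelets, and replace spatial averages by expectations. A wavelet band of the signal becomes a random variable $X\in\mathbb R^2$ with $0<\mathbb E|X|^2<\infty$. We observe $Y=X+\sigma\xi$, with $\xi\sim\mathcal N(0,I_2)$ independent of $X$. In this model $\|Z\|^2=\mathbb E|Z|^2$.

**Algorithm.** The wavelet phase harmonic (WPH) statistics of RE include $S^{11}=\mathbb E|Z|^2$ and $S^{00}=\mathbb E|Z|^2-(\mathbb E|Z|)^2$. For these two, the loss (1) vanishes at $U$ exactly when
$$
\mathbb E|U+\eta\xi'|^2=\mathbb E|Z_k|^2,\qquad \mathbb E|U+\eta\xi'|=\mathbb E|Z_k|, \tag{5}
$$
where $Z_k$ is the current iterate and $\xi'$ is a fresh standard Gaussian vector. We set $Z_0=Y$, and let $Z_{k+1}$ be the solution of (5) nearest to $Z_k$ in $L^2$. This rule models the initialization at $Z_k$. It does not depend on how the statistics are normalized.

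The remaining WPH statistics, $S^{01}$ and $C^{01}$, have the form $\mathbb E\big[|Z^{(i)}|\,\overline{Z^{(j)}}\big]$ for bands $i,j$. The iterates constructed below are odd functions of $Y$. If the joint law of the bands of the signal is invariant under a global change of sign, these statistics vanish on both sides of their constraints. As long as all its bands are defined, our iteration is then also the one for the full WPH representation.

### 4.2 Collapse Criterion and Collapse Time

Let $p$ be the density of $Y$, which is bounded, continuous and positive. Put $A_1=\mathbb E|Y|$, $A_2=\mathbb E|Y|^2$, $\mu=\sqrt{\pi/2}$, and
$$
\beta=\tfrac12\,\mathbb E\big[|Y|^{-1}\big]-\frac{A_1}{A_2},\qquad \kappa=1-\frac{A_1^2}{A_2},\qquad \nu=\pi\mu\,p(0).
$$

**Theorem 4.1.** *(i) Suppose that $\beta>0$. For large $P$ there is an index $k_P<P$ such that $Z_1,\dots,Z_{k_P}$ exist and are unique, while (5) has no solution for $k=k_P$. As $P\to\infty$,*
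$$
k_P\sim k_*:=\frac{\pi\kappa}{2\sqrt{\beta\nu}}\;\sigma^{-3/2}P^{3/4},\qquad \mathbb E|Z_{k_P}|\le\frac{\mu\sigma}{\sqrt P},\qquad \mathbb E|Z_{k_P}|^2\to\mathbb E|Y|^2.
$$
*For every $\theta<1$, we also have $\max_{k\le\theta k_*}\|Z_k-Y\|=O(P^{-1/4})$.*

*(ii) Suppose that $\beta<0$. There are $\theta,C>0$ such that, for large $P$ and all $k\le\theta P$, the iterate $Z_k$ exists, is unique, and satisfies $\|Z_k-Y\|\le Ck/P$.*

The proof is in App. A.4. In case (i), constraining the power spectrum only changes the form of the failure. The iterate tends to zero in probability while it keeps its energy, which ends up in a few very large coefficients. At that point, only a fraction $O(P^{-1/4})$ of the noise variance has been processed.

**Examples.** Gaussian scale mixtures are a standard model for wavelet coefficients (Portilla et al., 2003). For such a signal, $Y$ has the law of $V\xi$ with $V\ge\sigma$ independent of $\xi$, and
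$$
\beta=\frac\mu2\Big(\mathbb E[V^{-1}]-\frac{\mathbb EV}{\mathbb E[V^2]}\Big).
$$
By Jensen's inequality, $\mathbb E[V^{-1}]>1/\mathbb EV>\mathbb EV/\mathbb E[V^2]$ unless $V$ is constant. So every non-Gaussian scale mixture collapses. Case (ii) occurs, for instance, when $|X|=1$ and $\sigma$ is small.

If $V=\sigma$ with probability $0.9$ and $V=5\sigma$ otherwise, then $k_*\approx2.02\,P^{3/4}$, which is below $P$ from $P=17$ on. The formula is only asymptotic, but it suggests that the effect can matter at moderate $P$ for sparse signals.

## 5 Conclusion

The noise can be split too finely. For smooth statistics, more stages give a better approximation of the flow (3). With a modulus, the zeros produced at one stage inflate the next correction. This erases the mean modulus of every signal (Sect. 3), and turns sparse signals into spikes when the energy is constrained (Sect. 4).

RE found their perturbative variant most stable with $S^{11}$ and $S^{01}$ alone. These are the two classes built from functions with Lipschitz gradients. That observation is consistent with our results, although we have not analyzed this variant.

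Smoothing the modulus at a scale independent of $P$ restores the limit (3) for the statistic of Sect. 3. Our negative results also do not apply to methods whose target remains $\phi(y)$, as in Delouis et al. (2022), or to dynamics that inject Brownian noise, as in Lempereur et al. (2026).

Three cases remain open: the full WPH representation with overlapping passbands, the L-BFGS optimizer, and joint limits in $N$ and $P$. The constant in Theorem 3.1 comes from rare local configurations and is not meant to be realistic.

## A Proofs

### A.1 Two Gaussian Facts

The Gaussian Poincaré inequality states that an $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. A function of white noise that is $L$-Lipschitz for $\|\cdot\|$ thus has variance at most $L^2/M$. Since $P$ is fixed while $N\to\infty$, we may apply this at all steps of (2) at once, conditionally on the past.

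For $\xi\sim\mathcal N(0,I_d)$, a unit vector $e$ and $r\ge0$, put $g_d(r)=\mathbb E|re+\xi|-r$.

**Lemma A.1.** *The function $g_d$ is positive, continuous and nonincreasing. Moreover $g_2(0)=\mu$, $g_2(r)\le1/r$, and $rg_2(r)\to1/2$ as $r\to\infty$. The function $h=1+g_2'$ increases strictly from $0$ to $1$.*

*Proof.* The first statement follows from the strict Jensen inequality and the fact that the norm is 1-Lipschitz. For $d=2$, the quantity $r(|re+\xi|-r-e\cdot\xi)$ lies in $[0,|\xi|^2/2]$ and tends to $(|\xi|^2-(e\cdot\xi)^2)/2$. Taking expectations gives the bound and the limit. Finally, $r\mapsto\mathbb E|re+\xi|$ is smooth, even, strictly convex and asymptotic to $|r|$. ∎

### A.2 Proof of Proposition 2.1

The map $J$ is bounded and Lipschitz for $\|\cdot\|$, uniformly in $N$. So is $\Delta\phi$, which is the pixel average of $D^2f(\psi\star x)$ contracted with the covariance of $\psi\star\xi[0]$. Taylor's formula gives $\phi_\eta=\phi+\frac12\eta^2\Delta\phi+O(\eta^3)$, uniformly.

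W.h.p., $\|\xi_{n,q}\|\le2$ and $|\phi(w_n+\eta\xi_{n,q})-\phi_\eta(w_n)|\le\eta^3$ for all $n,q$. Fix a stage, write $w=w_{kT}$, and put $r_t=\phi_\eta(w_{kT+t})-\phi(w)$. By induction on $t\le T$, both $r_t$ and $w_{kT+t}-w$ are $O(\eta^2)$. With $J$ and $\Delta\phi$ evaluated at $w$, it follows that
$$
w_{kT+t+1}=w_{kT+t}-\gamma J^*r_t+O(\eta^3),\qquad r_t=\tfrac12\eta^2\Delta\phi+J(w_{kT+t}-w)+O(\eta^3).
$$
Hence $r_t=\frac12\eta^2(I-\gamma JJ^*)^t\Delta\phi+O(\eta^3)$. A stage is therefore an Euler step of length $\eta^2$ for (3), up to an error $O(\eta^3)$. The vector field is bounded and Lipschitz, so the discrete Grönwall inequality bounds the total error by $O(P\eta^3)=O(P^{-1/2})$. ∎

### A.3 Proof of Theorem 3.1

Constants may depend on $\psi,\sigma,B,Q,T,\gamma,\varepsilon$, but not on $N$, $P$ or $x_0$. Write $Wx=\psi\star x$. Then $\|Wx\|\le\|x\|$, so $\phi$ is convex and 1-Lipschitz, with gradient $W^*\operatorname{sg}(Wx)$ almost everywhere. We have
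$$
WW^*s[i]=\sum_{j\in\mathbb Z^2}\Gamma_j\,s[i+j],\qquad \Gamma_j=\sum_l\psi[l]\,\psi[l+j]^{\mathsf T},
$$
with $\Gamma_{-j}=\Gamma_j^{\mathsf T}$ and $\sum_j|\Gamma_j|\le1$.

For a finite set $\Lambda$, the covariance of $(W\xi[i+j])_{j\in\Lambda}$ converges as $N\to\infty$ to a Gram matrix of translates of the components of $\psi$. This matrix is positive definite by admissibility. In particular $\Gamma_0$ is invertible, and for large $N$ the covariance of $W\xi[i]$ is at least $\alpha^2I$ for some $\alpha>0$. Since also $\mathbb E|W\xi[i]|\le1$, Jensen's inequality gives
$$
\alpha\eta\,g_d\big(|z|/(\alpha\eta)\big)\le\mathbb E\big|z+\eta W\xi[i]\big|-|z|\le\eta\qquad(z\in\mathbb R^d). \tag{6}
$$
We call $b_k=\phi_\eta(w_{kT})-\phi(w_{kT})\le\eta$ the *gap* of stage $k$.

**Step 1: the iteration is a subgradient descent.** Define
$$
\bar\rho=2^T\eta,\qquad C_0=8+2^T,\qquad D^2=(B+2\sigma)^2+C_0T2^T\sigma^2,
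$$
$$
b_-=\tfrac12\alpha\eta\,g_d\big(2D/(\alpha\eta)\big),\qquad \delta=\tfrac12(1-\gamma)^Tb_-.
$$
W.h.p., $\|y\|\le B+2\sigma$, and for all $n,q$ we have $\|\xi_{n,q}\|\le2$ and $|\phi(w_n+\eta\xi_{n,q})-\phi_\eta(w_n)|\le\delta$. We claim that on this event $\|w_n\|\le D$ for all $n$, and
$$
w_{n+1}=w_n-\rho_nW^*s_n,\qquad 0\le\rho_n\le\bar\rho,\qquad \rho_{kT}\ge\gamma b_k/2\ge\gamma b_-/2, \tag{7}
$$
where $s_n$ is a convex combination of the fields $\operatorname{sg}W(w_n+\eta\xi_{n,q})$.

We argue by induction on the stages. If $\|w_{kT}\|\le D$, then $|Ww_{kT}|\le2D$ on at least half of the pixels, and $b_k\ge b_-$ by (6). Put $r_t=\phi_\eta(w_{kT+t})-\phi(w_{kT})$, so that $r_0=b_k$. Since $\phi_\eta$ is 1-Lipschitz, $|r_{t+1}-r_t|\le\gamma(|r_t|+\delta)$. Induction on $t<T$ gives
$$
2\delta\le(1-\gamma)^t(b_k+\delta)\le r_t+\delta\le(1+\gamma)^t(b_k+\delta)\le\bar\rho.
$$
All brackets in (2) thus lie in $[0,\bar\rho]$, and those of the first step are at least $b_k/2$. This proves (7) for the stage.

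The direction $W^*s_n$ has norm at most 1. It is a convex combination of subgradients of $\phi$ at points within $2\eta$ of $w_n$. For any image $x$, its inner product with $w_n-x$ is therefore at least $\phi(w_n)-\phi(x)-4\eta$, and
$$
\|w_{n+1}-x\|^2\le\|w_n-x\|^2-2\rho_n\big(\phi(w_n)-\phi(x)\big)+C_0\eta\rho_n. \tag{8}
$$
Summing (8) with $x=0$ over all steps so far gives $\|w_{n+1}\|^2\le\|y\|^2+C_0\eta PT\bar\rho\le D^2$. This closes the induction.

**Step 2: it suffices that the step sizes add up to a large constant.** Put $\tau_n=\sum_{l<n}\rho_l$ and $\Theta=D^2/\varepsilon$. We show that $\tau_n\ge\Theta$ implies $\phi(w_n)\le\varepsilon$ when $\eta$ is small. As in Shamir & Zhang (2013), we compare $w_n$ with an earlier iterate.

Let $m$ be the largest index with $\tau_n-\tau_m\ge\Theta$, so that $\tau_n-\tau_m\le\Theta+\bar\rho$. Let $l$ minimize $\phi(w_l)$ over $m\le l<n$. Summing (8) over $[m,n)$ with $x=0$ gives
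$$\phi(w_l)\le D^2/(2\Theta)+C_0\eta/2.$$
Summing it over $[l,n)$ with $x=w_l$ gives $\|w_n-w_l\|^2\le C_0\eta(\Theta+\bar\rho)$. Hence $\phi(w_n)\le\varepsilon/2+O(\sqrt\eta)$.

**Step 3: traps have positive density.** For each pair $\pm j\ne0$, there are unit vectors $e_j,e_{-j}\in\mathbb R^d$ with
$$
\Gamma_je_j+\Gamma_{-j}e_{-j}=0. \tag{9}
$$
If $\Gamma_j$ is singular, take them in the two kernels. Otherwise $\Gamma_{-j}^{-1}\Gamma_j$ has determinant 1. Its smallest singular value is then at most 1 and its largest at least 1, so it maps some unit vector $e_j$ to a unit vector $-e_{-j}$.

Put $C_1=|\Gamma_0^{-1/2}|\ge1$. Choose a finite symmetric set $\Lambda\ni0$ with $C_1^2\sum_{j\notin\Lambda}|\Gamma_j|\le1/8$, and then set
$$
c_1=1-e^{-1/(4C_1)},\qquad A=4Q|\Lambda|e^{C_1}/c_1,\qquad L=16C_1^2(1+\Theta+A).
$$
Assume $\eta\le1/2$. For each multiple $r$ of $\eta$ in $(0,1]$, define the set of traps
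$$
S_r=\big\{i:\ |Wy[i]|\le r,\ \text{ and }\ |Wy[i+j]-Le_j|\le1\text{ for all }j\in\Lambda\setminus\{0\}\big\}.
$$

For at least half of the pixels $i$, we have $\sum_{j\in\Lambda}|Wx_0[i+j]|^2\le2|\Lambda|B^2$. For these $i$ and large $N$, the Gaussian vector $(Wy[i+j])_{j\in\Lambda}$ has a density bounded below by a constant on the region that defines $S_1$.

Take a Lipschitz function with values in $[0,1]$ that vanishes outside the region defining $S_r$, and equals 1 where all tolerances are halved. Its average over the pixels has mean at least $2cr^d$ for a constant $c>0$. By the Poincaré inequality, its variance is $O(1/M)$ for fixed $r$. Thus w.h.p., for all $r$ under consideration,
$$
|S_r|\ge c\,r^dM. \tag{10}
$$

**Step 4: traps hold their coefficient near zero.** Fix $r$, and consider the steps with $\tau_n\le\Theta$. For $i\in S_r$, put
$$
\zeta_n=Ww_n[i],\qquad U_n=|\Gamma_0^{-1/2}\zeta_n|,\qquad \chi_n[i]=\frac1A\sum_{q=1}^Q\sum_{j\in\Lambda}\big|W\xi_{n,q}[i+j]\big|.
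$$
Then $|\zeta_n|\le U_n\le C_1|\zeta_n|$. Moreover $\zeta_{n+1}=\zeta_n-\rho_nv_n$, where $v_n=\sum_j\Gamma_js_n[i+j]$ has norm at most 1. In all cases,
$$U_{n+1}\le U_n+C_1\rho_n.$$

Suppose now that $\chi_n[i]<1$ and $U_n\ge A'\eta$, where $A'=\max(8AC_1,2^{T+1}C_1^3)$. By (7), each wavelet coefficient has moved by at most $\Theta$ since the start. So for $j\in\Lambda\setminus\{0\}$,
$$|s_n[i+j]-e_j|\le2(1+\Theta+A)/L=1/(8C_1^2).$$
Together with (9) and the choice of $\Lambda$, this gives
$$\Big|\Gamma_0^{-1}\sum_{j\ne0}\Gamma_js_n[i+j]\Big|\le\tfrac14.$$
At the central site, $\zeta_n\cdot s_n[i]\ge|\zeta_n|-2A\eta\ge\frac34|\zeta_n|$. Therefore $\zeta_n\cdot\Gamma_0^{-1}v_n\ge|\zeta_n|/2\ge U_n/(2C_1)$, and
$$
U_{n+1}^2\le U_n^2-\frac{\rho_nU_n}{C_1}+C_1^2\rho_n^2\le U_n^2-\frac{\rho_nU_n}{2C_1}.
$$
In this case, then, $U_{n+1}\le U_n-\rho_n/(4C_1)$.

We combine the two bounds through an exponential Lyapunov function, as in Hajek (1982). Put $H_n[i]=e^{U_n/\bar\rho}$ and $u_n=\rho_n/\bar\rho\in[0,1]$. By convexity, $e^{C_1u}\le1+(e^{C_1}-1)u$ and $e^{-u/(4C_1)}\le1-c_1u$ on $[0,1]$. So in all cases
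$$
H_{n+1}[i]\le(1-c_1u_n)H_n[i]+e^{C_1}u_n\big(\chi_n[i]H_n[i]+e^{A'}\big). \tag{11}
$$

The weights $\pi_i=H_n[i]/\sum_{S_r}H_n$ are determined before the samples $\xi_{n,q}$ are drawn. Given the past, $\sum_i\pi_i\chi_n[i]$ has mean at most $Q|\Lambda|/A$. As a function of these samples, it has Euclidean Lipschitz constant $O(\max_i\pi_i^{1/2})$. By the Poincaré and Chebyshev inequalities, the event
$$
\max_i\pi_i\le M^{-1/2}\quad\text{and}\quad\sum_i\pi_i\chi_n[i]>2Q|\Lambda|/A
$$
has probability $O(M^{-1/2})$. We discard these events for all $n$ and $r$.

On the events of Steps 1 and 3, $1\le H_n[i]\le e^{C_1(1+\Theta)/\bar\rho}$, so (10) gives $\max_i\pi_i=O(1/M)$ for fixed $P$. For large $N$, we thus have $\sum_i\pi_i\chi_n[i]\le2Q|\Lambda|/A=c_1e^{-C_1}/2$. Let $\bar H_n$ be the average of $H_n$ over $S_r$. Averaging (11) gives
$$
\bar H_{n+1}\le(1-c_1u_n/2)\,\bar H_n+e^{C_1+A'}u_n.
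$$
Since $\bar H_0\le e^{C_1r/\bar\rho}$, it follows that
$$
\bar H_n\le\exp\Big(\frac{C_1r-c_1\tau_n/2}{\bar\rho}\Big)+\frac{2e^{C_1+A'}}{c_1}. \tag{12}
$$

**Step 5: counting the stages.** Suppose that $t_k:=\tau_{kT}\le\Theta$. Let $c_2=\min\big(c_1/(2C_1),1/(2\Theta)\big)$, and let $r$ be the largest multiple of $\eta$ not exceeding $\eta+c_2t_k$. Then $\max(\eta,c_2t_k)\le r\le1$, and (12) bounds $\bar H_{kT}$ by a constant.

By Markov's inequality, $|Ww_{kT}|\le C\eta$ on at least half of $S_r$. Eqs. (6) and (10) now give $b_k\ge c\eta r^d$. When $d=2$, Lemma A.1 also gives $b_k\ge b_-\ge c\eta^2$. In both cases, (7) yields
$$
t_{k+1}-t_k\ge c\,(\eta^2+\eta\,t_k^d).
$$
At most $1+\eta^{1/d-2}/c$ stages start with $t_k\le\eta^{1/d}$. At most $1+a^{1-d}/(c\eta)$ stages start with $t_k\in(a,2a]$ and $t_k\le\Theta$. We sum over the values $a=2^l\eta^{1/d}\le\Theta$, $l\ge0$. The number of stages with $t_k\le\Theta$ is then $O(\eta^{-1}\log(1/\eta))$ if $d=1$, and $O(\eta^{-3/2})$ if $d=2$. This is $O(\ell_P)$, and Step 2 applies to all later iterates. ∎

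### A.4 Proof of Theorem 4.1

Write $g=g_2$ and
$$
m(z)=\mathbb E|z+\eta\xi|=|z|+\eta\,g(|z|/\eta),\qquad \nabla m(z)=h(|z|/\eta)\operatorname{sg}z.
$$
The function $m$ is convex and 1-Lipschitz, and its Hessian is $O(1/\eta)$. For the current iterate $Z=Z_k$, put
$$b=\mathbb E\,m(Z)-\mathbb E|Z|,\qquad v^2=\|Z\|^2-2\eta^2.$$
Eq. (5) reads $\|U\|=v$ and $\mathbb E\,m(U)=\mathbb E|Z|$. For $k<P$, we have $v^2=A_2-2(k+1)\eta^2\ge\|X\|^2>0$.

#### A.4.1 One stage

We look for a solution $U$ of (5) such that
$$
Z=aU+\lambda\nabla m(U), \tag{13}
$$
where the real numbers $a,\lambda$ make $a|u|^2/2+\lambda m(u)$ strictly convex. Such a $U$ is the unique minimizer of $\mathbb E[a|U|^2/2+\lambda m(U)-Z\cdot U]$. On the solution set of (5), this functional equals $\frac12\|U-Z\|^2$ plus a constant. So $U$ is the unique nearest solution. It is an odd function of $Z$, and it is unbounded if $Z$ is.

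**Lemma A.2.** *Suppose that $Z$ is not essentially bounded, that $\mathbb E|Z|>\mu\eta$, and that $b>(1-v/\|Z\|)\,\mathbb E|Z|$. Then (5) and (13) have a solution with $a,\lambda>0$ and $a\ge1-\lambda/v$. This solution maximizes $\mathbb E[Z\cdot U]$ over*
$$\mathcal C=\{U:\|U\|\le v,\ \mathbb E\,m(U)\le\mathbb E|Z|\}.$$

*Proof.* The set $\mathcal C$ is convex, closed and bounded in $L^2$, so a maximizer $U$ exists. Both constraints are strict at $0$. The Karush–Kuhn–Tucker theorem therefore gives (13) with $a,\lambda\ge0$, and a constraint is active if its multiplier is positive.

Since $Z$ is unbounded and $|\nabla m|\le1$, we have $a>0$, so $\|U\|=v$. If $\lambda=0$, then $U=vZ/\|Z\|$, and
$$\mathbb E\,m(U)\ge\mathbb E\,m(Z)-(1-v/\|Z\|)\,\mathbb E|Z|>\mathbb E|Z|,$$
which is impossible. So both constraints are active. Finally, (13) gives $v\le\|Z\|\le av+\lambda$. ∎

To estimate the multipliers, put $\bar Z=(Z+U)/2$ and $\bar n=\int_0^1\nabla m(U+s(Z-U))\,ds$. Eq. (5) is equivalent to $\mathbb E[(Z-U)\cdot\bar n]=b$ and $\mathbb E[(Z-U)\cdot\bar Z]=\eta^2$. Given (13), this is the system
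$$
\mathsf A\binom{\lambda}{1-a}=\binom{b}{\eta^2},\qquad
\mathsf A=\begin{pmatrix}\mathbb E[\nabla m(U)\cdot\bar n]&-\mathbb E[U\cdot\bar n]\\ \mathbb E[\nabla m(U)\cdot\bar Z]&-\mathbb E[U\cdot\bar Z]\end{pmatrix}. \tag{14}
$$
Suppose that $\eta\to0$ and that $Z,U\to Y$ in $L^2$. Since $Y\ne0$ almost surely, $\nabla m(U)$ and $\bar n$ tend to $\operatorname{sg}Y$ in $L^2$. So $\mathsf A$ tends to the invertible matrix $\mathsf A_0=\begin{pmatrix}1&-A_1\\A_1&-A_2\end{pmatrix}$, and (14) implies
$$
\kappa\lambda=b-\eta^2A_1/A_2+o(b+\eta^2). \tag{15}
$$

#### A.4.2 The case $\beta>0$

Write $a_k,\lambda_k,b_k$ for the quantities of stage $k$. Put $R_k=|Z_k|$ and $\tau_k=\sum_{l<k}\lambda_l$. Whenever Lemma A.2 applies, $R_k=F_k(R_{k+1})$ for the increasing function
$$
F_k(r)=a_kr+\lambda_kh(r/\eta)\ \ge\ r+\lambda_k\big(h(r/\eta)-r/\|X\|\big). \tag{16}
$$
If the last bracket is nonnegative at $r$, then $R_k\le r$ implies $R_{k+1}\le r$.

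Call a stage *regular* if Lemma A.2 applies to it, $\lambda_k\le\eta$, and $|1-a_k|\le C_2\lambda_k$, where $C_2=2(A_1+\kappa/\beta)/A_2$. In Steps 1 to 3, we assume that all stages before $k<P$ are regular, and we write $\tau=\tau_k$. By (13), $\|Z_k-Y\|=O(\tau)$. The symbol $o(\cdot)$ refers to $\eta,\tau\to0$, uniformly in $k$.

**Step 1: the radii are soft-thresholded.** From $R_l\le e^{C_2\lambda_l}(R_{l+1}+\lambda_l)$, we get by induction
$$
R_k\ge e^{-C_2\tau}R_0-\tau. \tag{17}
$$
In the other direction, fix $\varepsilon\in(0,1)$ and choose $L$ with $h(L)\ge1-\varepsilon/2$. For small $\eta,\tau$, the bracket in (16) is at least $h(\varepsilon)/2$ on $[\varepsilon\eta,\tau+\eta]$, and at least $1-\varepsilon$ on $[L\eta,\tau+\eta]$.

Suppose that $R_0\le\tau$ and $R_k>\varepsilon\eta$. Then $R_0,\dots,R_k$ all lie in $(\varepsilon\eta,\tau+\eta]$, and they decrease. The stages that end above $L\eta$ contribute at most $R_0/(1-\varepsilon)$ to $\tau$. The next stage contributes at most $\eta$, and the remaining ones at most $2L\eta/h(\varepsilon)$. With $L'=1+2L/h(\varepsilon)$, we conclude that
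$$
R_0<(1-\varepsilon)(\tau-L'\eta)\quad\Longrightarrow\quad R_k\le\varepsilon\eta. \tag{18}
$$

**Step 2: the gap.** We split $b_k=\eta\,\mathbb E\,g(R_k/\eta)$ according to whether $R_0>(1+\varepsilon)\tau$.

On this event, (17) gives $R_k\ge c_\varepsilon R_0$ for small $\tau$. By Lemma A.1, $\eta^{-1}g(R_k/\eta)\mathbf 1_{\{R_0>(1+\varepsilon)\tau\}}$ is bounded by the integrable variable $1/(c_\varepsilon R_0)$, and it tends to $1/(2R_0)$ in probability. This event therefore contributes $\eta^2\big(\frac12\mathbb E[|Y|^{-1}]+o(1)\big)$.

For the complementary event, we use $\mathbb P(R_0\le r)\sim\pi p(0)r^2$ as $r\to0$. Its contribution is at most
$$(1+o(1))\,\eta\,\mu\,\pi p(0)(1+\varepsilon)^2\tau^2.$$
By (18), it is at least
$$(1+o(1))\,\eta\,g(\varepsilon)\,\pi p(0)(1-\varepsilon)^2(\tau-L'\eta)_+^2.$$
Here $(\tau-L'\eta)_+^2\ge\tau^2-2L'\eta\tau=\tau^2-o(\eta)$. Letting $\varepsilon\to0$, we obtain
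$$
b_k=\tfrac12\mathbb E[|Y|^{-1}]\,\eta^2+\nu\eta\tau^2+o(\eta^2+\eta\tau^2). \tag{19}
$$

**Step 3: stage $k$ is regular.** We have $(1-v/\|Z_k\|)\,\mathbb E|Z_k|=(1+o(1))\eta^2A_1/A_2$. Since $\beta>0$, this is smaller than $b_k$. Also $\mathbb E|Z_k|=A_1+o(1)>\mu\eta$, and $Z_k$ is unbounded because $Y$ is. So Lemma A.2 applies.

The variable $(1-2\mu\eta/A_1)Z_k$ belongs to $\mathcal C$. By maximality, $\mathbb E[Z_k\cdot Z_{k+1}]\ge(1-2\mu\eta/A_1)\|Z_k\|^2$, so that $\|Z_{k+1}-Z_k\|^2=O(\eta)$. We may thus use (15), which with (19) gives
$$
\kappa\lambda_k=(1+o(1))\,(\beta\eta^2+\nu\eta\tau_k^2). \tag{20}
$$
In particular $\lambda_k\le\eta$. The second row of (14) gives
$$|1-a_k|\le(1+o(1))(A_1\lambda_k+\eta^2)/A_2\le C_2\lambda_k.$$
So stage $k$ is regular when $\eta$ and $\tau_k$ are small enough.

**Step 4: the slow phase.** Fix a small $\varepsilon>0$. By Step 3 and induction, there is a small $\tau^*>0$ such that, for small $\eta$, every stage with $\tau_k\le\tau^*$ is regular and satisfies (20) with relative error at most $\varepsilon$. Put $u_k=\tau_k\sqrt{\nu/(\beta\eta)}$. Eq. (20) becomes
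$$
u_{k+1}-u_k=(1+O(\varepsilon))\,\frac{\pi}{2k_*}\,(1+u_k^2).
$$
These increments are $O(\sqrt\eta)$, since $\lambda_k\le\eta$. Therefore
$$
\arctan u_k=(1+O(\varepsilon))\,\frac{\pi k}{2k_*}. \tag{21}
$$
In particular, this phase lasts fewer than $2k_*<P$ stages.

Let $k_1$ be the first index with $\tau_{k_1}>\tau^*/2$. Then $u_{k_1}\to\infty$, so $k_1=(1+O(\varepsilon))k_*$. Given $\theta<1$, we take $\varepsilon$ small enough. Then (21) keeps $u_k$ bounded for $k\le\theta k_*$, and for these $k$,
$$\|Z_k-Y\|=O(\tau_k)=O(\sqrt\eta)=O(P^{-1/4}).$$

**Step 5: the fast phase.** We may assume $\tau^*$ small enough for (18) to hold with $1/2$ in place of $\varepsilon$. Then $R_{k_1}\le\eta$ on the event $\{|Y|\le\tau^*/8\}$, whose probability $\pi_0>0$ does not depend on $\eta$. By (16), this bound persists as long as Lemma A.2 applies.

We then have $b_k\ge\pi_0g(1)\eta$, while $(1-v/\|Z_k\|)\,\mathbb E|Z_k|=O(\eta^2)$. So the lemma applies as long as $\mathbb E|Z_k|>\mu\eta$, and by (5),
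$$
\mathbb E|Z_k|-\mathbb E|Z_{k+1}|=\eta\,\mathbb E\,g(R_{k+1}/\eta)\ge\pi_0g(1)\,\eta.
$$
After $O(1/\eta)=o(k_*)$ further stages, we reach a first index $k_P$ with $\mathbb E|Z_{k_P}|\le\mu\eta$. At that index (5) has no solution, because $m(u)>\mu\eta$ for $u\ne0$ and $v>0$. Since $\varepsilon$ was arbitrary, $k_P\sim k_*$. Finally, $\mathbb E|Z_{k_P}|^2=A_2-2k_P\eta^2\to A_2$. ∎

#### A.4.3 The case $\beta<0$

Suppose that $|Z|\ge|Y|/2$, and that $\eta$ and $\|Z-Y\|$ are at most $\delta$. Here $o(1)$ refers to $\delta\to0$. Dominated convergence, as in Step 2 above, gives $b/\eta^2=\frac12\mathbb E[|Y|^{-1}]+o(1)$.

Let $t$ range over the closed unit ball centred at $\mathsf A_0^{-1}\big(\frac12\mathbb E[|Y|^{-1}],1\big)^{\mathsf T}$, and put $(\lambda,1-a)=\eta^2t$. For small $\eta$, the Hessian of $a|u|^2/2+\lambda m(u)$ is at least $I/2$. So (13) has a unique solution $U_t$. It is continuous in $t$ and satisfies $\|U_t-Z\|=O(\eta^2)$.

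The corresponding matrix $\mathsf A_t$ in (14) is continuous in $t$ and equals $\mathsf A_0+o(1)$, uniformly. For small $\delta$, the map $t\mapsto\mathsf A_t^{-1}(b/\eta^2,1)^{\mathsf T}$ therefore sends the ball into itself, and it has a fixed point by Brouwer's theorem. At this point, $U_t$ solves (5), so it is the unique nearest solution.

By (15), $\kappa\lambda=(\beta+o(1))\eta^2<0$. Hence $|Z|\le a|U_t|\le e^{C\eta^2}|U_t|$. By induction,
$$|Z_k|\ge e^{-Ck\eta^2}|Y|\qquad\text{and}\qquad\|Z_k-Y\|\le Ck\eta^2$$
as long as $Ck\eta^2\le\min(\delta,\log2)$. Since $k\eta^2=\sigma^2k/P$, this proves (ii). ∎
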